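\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\X}{{\bf X}}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\begin{document}

\noindent{\Large A Weyl Law for the Concurvity of Additive Regression Components along a Continuous Time Path}

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

A continuous time record shows an additive regression function only along a curve of Lebesgue measure zero. We ask how strongly the components are confounded on that curve. When the covariate is a Brownian motion with arbitrary drift, observed on any bounded interval, we obtain the exact asymptotics of the spectrum of the Gram operator of the components. We also show that the components are stably identified without any smoothness assumption. For two covariates, the nonlinear canonical correlations of the path satisfy $\rho_1<1$ and $\rho_k\sim\sqrt{c/k}$ almost surely, where $c$ is an explicit functional of the local times.

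\section{Introduction}

Let $(\X_t,Y_t)$, $0\le t\le T$, be a process with values in $\mathbb R^d\times\mathbb R$, $d\ge2$, and let $\psi$ be a real measurable function. The additive model of Stone \cite{St} reads
\begin{equation}\label{model}
\psi(Y_t)=\mu+\sum_{l=1}^d m_l(X_{t,l})+\varepsilon_t .
\end{equation}
Debbarh and Maillot \cite{DM1,DM2} estimate the $m_l$ by marginal integration (see Linton and Nielsen \cite{LN}). They obtain univariate rates and asymptotic normality as $T\to\infty$. In their work the components are separated by a joint density that is positive on a box. The design actually observed, however, is the occupation measure of one path, and this measure is singular. How well does the path itself separate the components?

Let $H_l$ be the Hilbert space of functions of one variable with $\|g\|_{H_l}^2=\int_0^Tg(X_{t,l})^2dt<\infty$. Define the Gram operator $\Gamma$ on $H_1\oplus\dots\oplus H_d$ by
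\[
\langle g,\Gamma g\rangle=\int_0^T\Big(\sum_{l=1}^dg_l(X_{t,l})\Big)^2dt .
\]
Orthogonal components would give $\Gamma=I$. Eigenvalues below $1$ measure {\it concurvity}, the nonlinear form of collinearity (see Buja et al.\ \cite{BHT} and Donnell et al.\ \cite{DBS}). For $d=2$ the eigenvalues are $1\pm\rho_k$. Here $\rho_0=1$ comes from the constants, $\rho_1$ is the maximal correlation between the two coordinates of the path, and $\rho_2\ge\rho_3\ge\dots$ are the subsequent canonical correlations. For a standard planar Brownian motion, whose coordinates have local times $L_1$ and $L_2$, we prove that almost surely
\begin{equation}\label{intro}
\rho_1<1\qquad\mbox{and}\qquad \lim_{k\to\infty}k\rho_k^2=\frac2\pi\int_0^T\frac{dt}{L_1(X_{t,1})\,L_2(X_{t,2})}.
\end{equation}
Our theorems cover every $d$, correlated coordinates and arbitrary drifts.

For a finite sample without ties, all the $\rho_k$ equal $1$. For a population, or for a smoothed sample, compactness of $\Gamma-I$ is usually derived from a square integrability condition on the bivariate densities, which amounts to $\sum\rho_k^2<\infty$ (see Breiman and Friedman \cite{BF} and Mammen et al.\ \cite{MLN}). By (\ref{intro}), a Brownian path misses that condition by exactly a logarithm. Statement (\ref{intro}) is also a fully nonlinear version of Yule's nonsense correlation, for which see Ernst et al.\ \cite{ESW}. Rank and distance correlations of the occupation measure were recently studied by Xie and Zhu \cite{XZ,ZX}. The logarithmic divergence of its squared $L^2$ norm goes back to Varadhan \cite{Va}, but that divergence does not determine the individual eigenvalues. We know of no published result on their asymptotics.

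Our proof treats the high frequency part of the occupation measure as a random matrix. It uses the matrix Dyson equation (see Haagerup and Thorbj{\o}rnsen \cite{HT}, and Brailovskaya and van Handel \cite{BvH} for sums of independent matrices), the variable band matrices of Kac et al.\ \cite{KMS}, and the perturbation method of Birman and Solomyak \cite{BS}.

\section{Hypotheses and Notations}

The horizon $T>0$ is fixed. We assume neither stationarity nor mixing, but only the following conditions.\\[2mm]
(X.1) $\X_t=\X_0+\int_0^t{\bf b}_sds+\sigma{\bf W}_t$, where ${\bf W}$ is a standard Brownian motion in $\mathbb R^d$ and ${\bf b}$ is progressively measurable with $\int_0^T\|{\bf b}_s\|^2ds<\infty$ a.s.\\[1mm]
(X.2) The constant matrix $a=\sigma\sigma^\top$ is positive definite.\\[2mm]
Set $\Delta_{jl}=a_{jj}a_{ll}-a_{jl}^2$. The law of $\X-\X_0$ is absolutely continuous with respect to that of $\sigma{\bf W}$ (see \cite[Chapter 7]{LS}). Our conclusions are almost sure properties of the path, and they are unaffected by translations and by a linear change of time. In all proofs we therefore take $\X=\sigma{\bf W}$ and $T=1$.

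For a time interval $J$, let $L_{J,l}$ be the occupation density of $(X_{t,l})_{t\in J}$ and let $R_{J,l}$ be the interior of its range. The index $J$ is omitted when $J=[0,T]$. We use two classical facts.\\[2mm]
(B.1) Almost surely, $L_{[0,t],l}(x)$ is continuous in $(t,x)$, and $\{L_{J,l}>0\}=R_{J,l}$ for all rational $J$ (see \cite[Chapter 22]{Ka}). The variable $\sup_xL_l(x)$ has moments of all orders (see \cite{BY}).\\[1mm]
(B.2) Almost surely, each coordinate attains its maximum once and its minimum once, and these $2d$ times are distinct. The last point holds because the convex hull of a planar Brownian path has no corner (see \cite{CHM}).\\[2mm]
We write $C$ for deterministic constants and $\Xi$ for a.s.\ finite random constants. Both may change from line to line, and neither depends on the interval $J$ or on the scale $n$ introduced below.

\vskip2mm\noindent{\it Operators.} We denote the singular values of $B$ by $s_k(B)$, its operator norm by $\|B\|$ and its Schatten norms by $\|B\|_r$. The norm $\|B\|_*=\sup_kk^{-1/2}\sum_{i\le k}s_i(B)$ lies between $\sup_k\sqrt k\,s_k(B)$ and twice that quantity. For $B$ compact and self-adjoint, let $\cN_\pm(s,B)$ be the number of eigenvalues of $\pm B$ exceeding $s$. We say that $B$ satisfies $\cW(c)$ if $s^2\cN_\pm(s,B)\to c$ as $s\to0$, for both signs. Weyl's inequality states that
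\begin{equation}\label{weyl}
\cN_\pm(s+s',B+B')\le\cN_\pm(s,B)+\cN_\pm(s',B').
\end{equation}
Together with $\cN_\pm(s',B')\le\|B'\|_*^2/s'^2$, it gives the following principle (see \cite[Chapter 11]{BS}).\\[2mm]
(P) If $B_m$ satisfies $\cW(c_m)$ and $\|B_m-B\|_*\to0$, then $c_m$ has a finite limit $c$ and $B$ satisfies $\cW(c)$.\\[2mm]
Define the bounded operator $A_J$ on $L^2(\mathbb R)^d$ by
\[
\langle f,A_Jg\rangle=\sum_{j\ne l}\int_J\overline{f_j(X_{t,j})}\,g_l(X_{t,l})\,dt .
\]
For real functions $\omega=(\omega_1,\dots,\omega_d)$, let $\Omega$ be multiplication by $\omega$ and set
\[
c(\omega)=\frac2\pi\sum_{j<l}\frac1{\sqrt{\Delta_{jl}}}\int_0^T\omega_j(X_{t,j})^2\omega_l(X_{t,l})^2dt .
\]
Except in (\ref{interval}), (\ref{t3}) and the proof of Theorem \ref{ident}, we read $\X$ modulo $2\pi$ and let $A_J$ act on $L^2(\mathbb R/2\pi\mathbb Z)^d$. The two versions have the same nonzero part when the path stays in $(-\pi,\pi)^d$. On the line, replacing $\X$ by $\X/m$ and rescaling $\omega$ multiplies $A_J$ by $m$, up to unitary equivalence, and multiplies $c(\omega)$ by $m^2$. Since $a$ is arbitrary, almost sure spectral statements pass from the circle to the line by taking the integer $m$ large.

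\vskip2mm\noindent{\it Fourier matrices.} For $\zeta\in\mathbb R^d$ put $|\zeta|^2=\zeta^\top a\zeta$ and $\varphi_J(\zeta)=\int_Je^{i\zeta\cdot\X_t}dt$. Direct integration gives
\begin{equation}\label{four}
E|\varphi_J(\zeta)|^2\le\min\big(|J|^2,\,4|J|/|\zeta|^2\big).
\end{equation}
Index the Fourier basis by $p=(j,u)$, $q=(l,v)\in\{1,\dots,d\}\times\mathbb Z$, and write $\p=ue_j$, $\q=ve_l$. Then $A_J(p,q)=(2\pi)^{-1}\varphi_J(\q-\p)\mathbb I_{\{j\ne l\}}$.

Let $\chi$ be a real Lipschitz function with compact support in $(0,\infty)$. Let $\theta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$ and be affine in between. With $r=|\q-\p|/n$, set
\[
M_J(p,q)=\sqrt n\,\chi(r)A_J(p,q),\quad A_J^{(n)}(p,q)=\theta(r)A_J(p,q),\quad h(p,q)=\frac{\chi(r)}{\pi r}\mathbb I_{\{j\neq l\}} .
\]
These matrices are Hermitian and vanish outside a set of $\mathcal O(n)$ indices. The scale $n$ runs through $\mathbb S=\{2^{k+\sqrt m}:k,m\ge1\}$. This set is stable under doubling, the ratios of its consecutive elements tend to $1$, and $\sum_{n\in\mathbb S}n^{-\epsilon}<\infty$ for every $\epsilon>0$. Hence, for random variables $U_n\ge0$,
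\begin{equation}\label{bc}
EU_n\le Cu_n\quad\Longrightarrow\quad U_n=o(n^\epsilon u_n)\mbox{ a.s., for every }\epsilon>0 .
\end{equation}

\noindent{\it Conditioning.} Let $N$ be the largest power of $2$ not exceeding $n^{1/100}$. Cut $[0,1]$ into blocks $I_1,\dots,I_N$ of length $\tau=1/N$. We write $E'$ and ${\rm Var}'$ for conditioning on $(\X_{i/N})_{i\le N}$. These $\sigma$-fields increase with $n$ and generate the path. Put $D_J=M_J-E'M_J$ and $D_i=D_{I_i}$. The $D_i$ are conditionally independent and centred, since they are functions of separate Brownian bridges. Finally, set
\begin{gather*}
\Sigma_J(p,q,p',q')=E'\big[D_J(p,q)\overline{D_J(p',q')}\big],\qquad \cS_J(B)(p,p')=\sum_{q,q'}\Sigma_J(p,q,p',q')B(q,q'),\\
Q_n=\sum_{i=1}^NE'\|D_i\|_4^4,\qquad V_n=\sum_{p,q,p',q'}|\Sigma(p,q,p',q')|^2 .
\end{gather*}
Thus $\cS_J(B)=E'[D_JBD_J]$ for nonrandom $B$.

\section{Results}

We proceed in two stages. Four lemmas describe a single band of frequencies. We then assemble the bands and insert the unbounded weights $L_l^{-1/2}$. Conditions (X.1) and (X.2) are in force throughout.

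\begin{lemma}\label{l1}
For every interval $J\subset[0,1]$ we have $E\|M_J\|_4^4\le Cn|J|^{3/2}$. In particular, $EQ_n\le CnN^{-1/2}$.
\end{lemma}
{\bf Proof:} If $|J|\le n^{-2}$, the trivial bound $\|M_J\|_2\le Cn^{3/2}|J|$ suffices. Otherwise, by the triangle inequality, we may keep only the entries linking one pair of coordinates $\{j,l\}$. For $J=[s,t]$, It\^o's formula gives
\[
\varphi_J(\zeta)=\frac{2i}{|\zeta|^2}\int_Je^{i\zeta\cdot\X}\,\zeta\cdot d\X-\frac2{|\zeta|^2}\big(e^{i\zeta\cdot\X_t}-e^{i\zeta\cdot\X_s}\big).
\]
The last term contributes to $M_J$ a matrix whose norm $\|\cdot\|_2$ is at most $Cn^{-1/2}$, and $n^{-2}\le n|J|^{3/2}$. The first term contributes the final value $S_t$ of a Hermitian martingale $dS=\sum_\alpha K_\alpha dW_\alpha$ with bounded coefficients.

Let $[S]=\int_J\sum_\alpha K_\alpha^2$. The drift of $\tr S^4$ is at most $6\sum_\alpha\tr(S^2K_\alpha^2)$. Moreover, $S^2$ is a submartingale for the order of Hermitian matrices. Hence $E\tr S_t^4\le6E\tr(S_t^2[S])$, and the Cauchy--Schwarz inequality yields $E\tr S_t^4\le36E\tr[S]^2$. (This is the simplest case of the inequalities of Pisier and Xu \cite{PX}.) The matrix $[S]$ is block diagonal, and $|[S](p,p')|\le C|\varphi_J(\p'-\p)|$. By (\ref{four}),
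\[
E\tr[S]^2\le Cn\sum_{k\in\mathbb Z}\min(|J|^2,|J|/k^2)\le Cn|J|^{3/2}.\qquad\Box
\]

\begin{lemma}\label{l2}
Let $J$ be a dyadic interval with $|J|\ge1/N$. Put $\Xi_0=1+\sup_t\|\X_t\|$ and $\kappa=(\q-\p)-(\q'-\p')$. Then
\begin{equation}\label{cov}
\Sigma_J(p,q,p',q')=\frac{h(p,q)h(p',q')}n\Big\{E'\varphi_J(\kappa)+\mathcal O\big(\Xi_0n^{-1/10}(1+|\kappa|)^{-3/2}\big)\Big\}.
\end{equation}
Moreover, for every nonrandom matrix $B$,
\begin{eqnarray}
&&\|E'M_J\|_2\le CNn^{-1/2},\qquad E'|\tr(BD_i)|^2\le C\frac{\log n}n\|B\|_2^2,\label{weak}\\
&&\|\cS_J(I)\|\le\Xi|J|^{1/4},\qquad EV_n\le C\log n.\label{flat}
\end{eqnarray}
\end{lemma}
{\bf Proof:} Consider one block $I_i$. Parametrize it by $[0,\tau]$, and let the bridge run from $x$ to $x+y$. For every $\kappa$,
\begin{equation}\label{mean}
|E'\varphi_{I_i}(\kappa)|\le\int_0^\tau e^{-|\kappa|^2s(\tau-s)/(2\tau)}ds\le C(1+|\kappa|)^{-2}.
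\end{equation}
Let $|\zeta|$ and $|\zeta'|$ be of order $n$, and let $\kappa=\zeta-\zeta'$. For $s<t$ put $\tau_0=s$, $\tau_1=t-s$ and $\tau_2=\tau-t$. Then $E'e^{i(\zeta\cdot\X_s-\zeta'\cdot\X_t)}$ equals
\begin{equation}\label{bridge}
\exp\Big(i\kappa\cdot\big(x+\frac s\tau y\big)-i\frac{\tau_1}\tau\zeta'\cdot y-\frac{\tau_0\tau_1|\zeta|^2+\tau_1\tau_2|\zeta'|^2+\tau_0\tau_2|\kappa|^2}{2\tau}\Big).
\end{equation}
The case $s>t$ follows on replacing $(\zeta,\zeta')$ by $(-\zeta',-\zeta)$, which preserves $\kappa$. One of the three gaps is at least $\tau/3$. Integrating over the other two and using $|\kappa|\le Cn$, we get
\begin{equation}\label{crude}
\big|E'\varphi_{I_i}(\zeta)\overline{\varphi_{I_i}(\zeta')}\big|\le Cn^{-2}(1+|\kappa|)^{-2}.
\end{equation}
{\it Proof of (\ref{cov}):} Suppose first that $|\kappa|\le n^{1/4}$. In the integral of (\ref{bridge}), the region $\tau_1\ge\tau/2$ contributes $\mathcal O(n^{-4})$. The region $n^{-19/10}\le\tau_1\le\tau/2$ contributes $\mathcal O(\exp(-n^{1/10}/C))$. For $\tau_1\le n^{-19/10}$, the exponent in (\ref{bridge}) differs from that of $e^{-\tau_1|\zeta||\zeta'|/2}E'e^{i\kappa\cdot\X_s}$ by
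\[
\mathcal O\big(\tau_1n|\kappa|+\tau_1^2n^2N+\tau_1|\kappa|^2\big)+i\,\mathcal O(\tau_1nN\|y\|)=\mathcal O(n^{-1/2})+i\,\mathcal O(\Xi_0n^{-1/2}).
\]
Integrating over both orders of $s$ and $t$, we obtain
\[
E'\varphi_{I_i}(\zeta)\overline{\varphi_{I_i}(\zeta')}-\frac{4}{|\zeta||\zeta'|}E'\varphi_{I_i}(\kappa)=\mathcal O(\Xi_0n^{-5/2}).
\]
For $|\kappa|>n^{1/4}$, bound the two terms on the left by (\ref{crude}) and (\ref{mean}). In both cases their difference is $\mathcal O(\Xi_0n^{-17/8}(1+|\kappa|)^{-3/2})$. The product of the conditional means is $\mathcal O(n^{-4})$, so it obeys the same bound. Summing over at most $n^{1/100}$ blocks gives (\ref{cov}).\\[1mm]
{\it Proof of (\ref{weak}):} The first bound follows from (\ref{mean}). As $(p',q')$ varies, $\q'-\p'$ ranges over finitely many planar lattices. Hence, for fixed $(p,q)$,
\begin{equation}\label{log}
\sum_{p',q'}(1+|\kappa|)^{-2}\le C\log n,
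\end{equation}
the sum being over the support of $h$. By (\ref{mean}) and (\ref{crude}), the covariance matrix of the entries of $D_i$ has absolute row sums at most $Cn^{-1}\log n$. This proves the second bound.\\[1mm]
{\it Proof of (\ref{flat}):} The bound on $EV_n$ follows from (\ref{cov}), (\ref{four}) and (\ref{log}). In $\cS_J(I)$, the error term of (\ref{cov}) has absolute row and column sums $\mathcal O(\Xi_0n^{-1/10})$, and $n^{-1/10}\le|J|^{1/4}$.

The main term is the entrywise product of the matrices $n^{-1}\sum_qh(p,q)h(p',q)$ and $E'\varphi_J(\p'-\p)$. The first is positive semidefinite with bounded diagonal. The second represents the form $2\pi E'\int_J|\sum_jf_j(X_{t,j})|^2dt$. Its norm is therefore at most $CE'L_J^*$, where $L_J^*$ is the maximum of the occupation densities on the circle. By Schur's theorem, the product obeys the same bound. By scaling and (B.1), the supremum of $|J|^{-1/4}L_J^*$ over dyadic $J$ is integrable. Its conditional expectations are thus a.s.\ bounded in $n$. $\Box$

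\vskip2mm
We shall use (\ref{weak}) as follows. Suppose that a function $F$ of Hermitian matrices satisfies
\[
|F(B+H)-F(B)-\tr(F'(B)H)|\le c_2\|H\|_4^2,\qquad\|F'(B)\|_2\le c_1 .
\]
The Efron--Stein inequality bounds ${\rm Var}'F(D_J)$ by $\sum_{I_i\subset J}E'|F(D_J)-F(D_J-D_i)|^2$. Since $D_J-D_i$ is conditionally independent of $D_i$, it follows that
\begin{equation}\label{es}
{\rm Var}'F(D_J)\le C\sum_{I_i\subset J}\Big(c_1^2\frac{\log n}n+c_2^2E'\|D_i\|_4^4\Big).
\end{equation}

\begin{lemma}\label{l3}
Almost surely, for all dyadic $J\subset[0,1]$ and all $n\in\mathbb S$,
\begin{eqnarray}
&&\|M_J\|_4^4\le\Xi n|J|^{1/4},\label{band}\\
&&\|A_J-A_J^{(n)}\|_4\le\Xi|J|^{1/16}n^{-1/4},\qquad\|A_J\|_*\le\Xi|J|^{1/16},\label{tail}\\
&&\|A_J\|_*\le\Xi|J|^{1/2}\log(2/|J|)\quad\mbox{on the line}.\label{interval}
\end{eqnarray}
\end{lemma}
{\bf Proof:} We take the three statements in turn.\\[1mm]
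{\it Proof of (\ref{band}):} By Lemma \ref{l1}, the sum of $\|M_J\|_4^4/(n|J|^{1/4})$ over all $n$ and all dyadic $J$ with $|J|<1/N$ has expectation at most $C\sum_nN^{-1/4}<\infty$. This settles the short intervals.

For $|J|\ge1/N$, put $\beta^4=n|J|^{1/4}\ge1$ and $F(B)=(\beta^4+\tr B^4)^{1/4}$. Two differentiations and H\"older's inequality show that (\ref{es}) applies with $c_1=1$ and $c_2=3/\beta$. Therefore
\[
P\big(|F(D_J)-E'F(D_J)|>\beta\big)\le C|J|\Big(\frac{N\log n}n+N^{-1/2}|J|^{-1/4}\Big).
\]
The sum over these $J$ is $\mathcal O(N^{-1/4})$, which is summable in $n$. So $\|D_J\|_4\le E'F(D_J)+\beta$ with finitely many exceptions. Next, expand the fourth power and use $\tr(D_iD_kD_iD_k)\le\tr(D_i^2D_k^2)$. This gives
\[
E'\tr D_J^4\le3\tr\cS_J(I)^2+Q_n\le\Xi\beta^4 .
\]
The last step uses (\ref{flat}) and the bound $Q_n\le\Xi nN^{-1/4}$, which follows from Lemma \ref{l1} and (\ref{bc}). Thus $E'F(D_J)\le\Xi\beta$. Finally, $\|E'M_J\|_4\le C\beta$ by (\ref{weak}).\\[1mm]
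{\it Proof of (\ref{tail}):} For the first bound, apply (\ref{band}) to $\chi(r)=\theta(r/2)-\theta(r)$ at the scales $n,2n,4n,\dots$, and sum. For large $k$, choose $n$ of order $k$ such that $A_J^{(n)}$ has rank at most $k/2$. Then
\[
s_k(A_J)\le(k/2)^{-1/4}\|A_J-A_J^{(n)}\|_4\le\Xi|J|^{1/16}k^{-1/2}.
\]
For bounded $k$, use $\|A_J\|\le dL_J^*$.\\[1mm]
{\it Proof of (\ref{interval}):} The second bound in (\ref{tail}) passes to the line. Up to a null set, every interval is a union of dyadic intervals with at most two of each length. So $t\mapsto A_{[0,t]}$ is continuous for $\|\cdot\|_*$. Let $U=\sup_{t\le1}\|A_{[0,t]}\|_*$, and choose $\lambda$ with $P(U\ge\lambda)\le e^{-1}$. Translating the path conjugates $A_J$ by a unitary operator. Continuity, the triangle inequality and the strong Markov property then give $P(U\ge k\lambda)\le e^{-k}$. By Brownian scaling, $\|A_J\|_*$ has the law of $|J|^{1/2}\|A\|_*$. The Borel--Cantelli lemma concludes the proof. $\Box$

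\begin{lemma}\label{l4}
Let the $\omega_l$ be real trigonometric polynomials. Regard $\Omega M\Omega$ as a matrix on the indices $|u|\le Kn$, where $K$ is large enough to contain its support. Let $\nu_n$ give mass $1/n$ to each of its eigenvalues. Almost surely, as $n\to\infty$ in $\mathbb S$, $\nu_n$ converges weakly to a symmetric measure $\nu$, and
\begin{equation}\label{second}
\frac1n\|\Omega M\Omega\|_2^2\longrightarrow2c(\omega)\int_0^\infty\chi(r)^2\frac{dr}r .
\end{equation}
\end{lemma}
{\bf Proof:} Restrict $\Omega$ to the same indices. By (\ref{weak}), we may replace $\Omega M\Omega$ by $\sum_i\tilde D_i$, where $\tilde D_i=\Omega D_i\Omega$. Put $\Phi(B)=\Omega\cS(\Omega B\Omega)\Omega$. The maps $\cS$ and $\Phi$ are completely positive and symmetric for the trace pairing. Their norms for $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are therefore at most $\|\cS(I)\|$ and $\|\Phi(I)\|$ respectively. By (\ref{flat}), $w^2:=\sup_n\|\Phi(I)\|$ is finite.

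For $z=iy$ with $y>0$ rational, let $G=(z-\sum_i\tilde D_i)^{-1}$ and $g=E'G$. Define $B_0=I$ and $B_{k+1}=\sum_{i=0}^k\Phi(B_i)B_{k-i}$. We shall establish that, almost surely,
\begin{eqnarray}
&&\tr G-\tr g=o(n),\qquad\|zg-I-\Phi(g)g\|_1=o(n),\label{dyson}\\
&&\alpha_k:=\lim n^{-1}\tr B_k\mbox{ exists for all }k,\qquad\alpha_1=2c(\omega)\int_0^\infty\chi(r)^2\frac{dr}r.\label{moments}
\end{eqnarray}
These statements imply the lemma. Indeed, the Catalan recursion gives $\|B_k\|\le(2w)^{2k}$. For $y>4w$, the matrix $\hat g=\sum_kz^{-2k-1}B_k$ thus satisfies $\|\hat g\|\le2/y$ and $z\hat g=I+\Phi(\hat g)\hat g$. Subtracting this identity in (\ref{dyson}) gives
\[
y\|g-\hat g\|_1\le\frac{3w^2}y\|g-\hat g\|_1+o(n).
\]
Hence $n^{-1}\tr G\to\sum_k\alpha_kz^{-2k-1}$. By (\ref{band}), the $\nu_n$ have bounded fourth moments. Every weak limit point has this series as its Stieltjes transform. The limit is therefore unique and symmetric, and the second moments converge to $\alpha_1$.\\[1mm]
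{\it Proof of (\ref{dyson}):} The resolvent identity shows that (\ref{es}) applies to $\tr(BG)$, with $c_1,c_2\le C\|B\|_2$ and $C$ depending on $y$. Thus
\begin{equation}\label{varG}
{\rm Var}'\tr(BG)\le C\|B\|_2^2(1+Q_n).
\end{equation}
The first claim follows from the case $B=I$, Lemma \ref{l1} and (\ref{bc}).

Let $G_i$ be the resolvent with $\tilde D_i$ removed. Since $G=G_i+G_i\tilde D_iG$ and $E'\tilde D_iG_i=0$, we have
\[
zg-I=\sum_iE'[\tilde D_iG_i\tilde D_iG].
\]
In the $i$th term, first replace $G$ by $G_i$. Next replace both factors $\tilde D_i$ by a single conditionally independent copy, which leaves the expectation unchanged. Finally replace both factors $G_i$ by $G$. The sum becomes $E'[\Phi(G)G]$. By H\"older's inequality, the total error in $\|\cdot\|_1$ is at most
\[
3y^{-3}\sum_iE'\|\tilde D_i\|_3^3\le C\big(Q_n\tr\Phi(I)\big)^{1/2}=o(n).
\]
Applying (\ref{varG}) to each entry of $\cS(\Omega G\Omega)$ gives $E'\|\Phi(G-g)\|_2^2\le CV_n(1+Q_n)$. This is $o(n)$ by Lemma \ref{l1}, (\ref{flat}) and (\ref{bc}). Since $\|G\|_2\le C\sqrt n$, we get $\|E'[\Phi(G-g)G]\|_1=o(n)$, as required.\\[1mm]
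{\it Proof of (\ref{moments}):} Call a sequence of matrices a {\it band sequence} if its only nonzero entries are $B((l,v),(l,v+k))=\beta_{l,k}(v/n)$, for finitely many $k$ and continuous functions $\beta_{l,k}$. Let $\mathcal P$ consist of the sequences that are bounded in operator norm and lie in the closure of the band sequences for the seminorm $\limsup n^{-1/2}\|\cdot\|_2$. A product of two band sequences is at distance zero from a band sequence. Hence $\mathcal P$ is an algebra. It contains $I$ and $\Omega$, and $n^{-1}\tr$ converges on it, by Riemann sums.

It is enough to show that, almost surely, $\cS$ maps $\mathcal P$ into itself. Since $\cS$ is bounded for $\|\cdot\|$ and $\|\cdot\|_2$, we need only treat a sequence $B$ with a single diagonal $\beta=\beta_{l,k}$. Write $q=(l,v)$ and $q'=(l,v+k)$. By (\ref{cov}), up to a matrix of norm $\|\cdot\|_2=o(\sqrt n)$,
\begin{equation}\label{symbol}
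\cS(B)(p,p')=E'\varphi(\p'-\p-ke_l)\cdot\frac1n\sum_v\beta(v/n)h(p,q)h(p',q').
\end{equation}
The second factor is bounded. Set $\varphi^*(\kappa)=\sup_n|E'\varphi(\kappa)|$. Doob's inequality and (\ref{four}) give $E\varphi^*(\kappa)^2\le C(1+|\kappa|)^{-2}$. With $p=(j,u)$ and $p'=(j',u')$, we distinguish three kinds of entries.
\begin{itemize}
\item The squared entries with $j\ne j'$ are controlled by a sum of terms $\varphi^*(\kappa)^2$ whose expectation is $\mathcal O(\log n)$. Their total is $o(n)$, by (\ref{bc}).
\item The squared entries with $j=j'$ and $|u'-u|>k_1$ add up to at most $Cn\sum_{|k'|>k_1}\varphi^*(k'e_j-ke_l)^2$. This sum is the tail of an a.s.\ convergent series.
\item On each remaining diagonal, the first factor in (\ref{symbol}) tends to $\varphi((u'-u)e_j-ke_l)$, by martingale convergence. The second is a Riemann sum, which uniformly approaches a continuous function of $u/n$.
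\end{itemize}
So $\cS(B)\in\mathcal P$. The exceptional null set does not depend on $\beta$, which may therefore be random. This proves that every $\alpha_k$ exists.

To compute $\alpha_1=\lim n^{-1}\tr(\Omega^2\cS(\Omega^2))$, insert the Fourier coefficients of the $\omega_l^2$ into (\ref{symbol}). We find
\[
\alpha_1=\sum_{j\ne l}\int_0^1\omega_j(X_{t,j})^2\omega_l(X_{t,l})^2dt\iint\frac{\chi(|ve_l-ue_j|)^2}{\pi^2|ve_l-ue_j|^2}\,du\,dv .
\]
The double integral equals $2\pi^{-1}\Delta_{jl}^{-1/2}\int\chi(r)^2dr/r$. $\Box$

\begin{theorem}\label{main}
Under (X.1) and (X.2), the operator $\Gamma-I$ is almost surely compact. The eigenvalues $\lambda_1^+\ge\lambda_2^+\ge\dots$ of $\Gamma$ above $1$ and its eigenvalues $\lambda_1^-\le\lambda_2^-\le\dots$ below $1$, counted with multiplicity, satisfy
\[
\lambda_k^\pm=1\pm\sqrt{\frac{c_T}k}+o(k^{-1/2})\quad\mbox{a.s.},
\]
where
\[
c_T=\frac2\pi\sum_{j<l}\frac1{\sqrt{\Delta_{jl}}}\int_0^T\frac{dt}{L_j(X_{t,j})\,L_l(X_{t,l})}\in(0,\infty).
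\]
\end{theorem}
{\bf Proof:} Let $\omega$ consist of real trigonometric polynomials, and put $B=\Omega A\Omega$. On the line, let $\Omega_\epsilon$ be multiplication by $\omega^\epsilon_l=\max(L_l,\epsilon)^{-1/2}$. The theorem reduces to three almost sure statements:
\begin{eqnarray}
&&B\mbox{ satisfies }\cW(c)\mbox{ for some finite random }c,\label{t1}\\
&&c=c(\omega),\label{t2}\\
&&\sum_{\epsilon=2^{-m},\,m\ge1}\|\Omega_{\epsilon/2}A\Omega_{\epsilon/2}-\Omega_\epsilon A\Omega_\epsilon\|_*<\infty.\label{t3}
\end{eqnarray}
Indeed, apply (\ref{t1}) and (\ref{t2}) to a countable dense set of polynomials. Since $\|A\|_*<\infty$, principle (P) shows that, outside one null set, $\Omega A\Omega$ satisfies $\cW(c(\omega))$ for all continuous $\omega$. This passes to the line, where it applies to the random weights $\omega^\epsilon$.

By (\ref{t3}), $\Omega_\epsilon A\Omega_\epsilon$ converges for $\|\cdot\|_*$. By dominated convergence, the limit is the operator with weights $L_l^{-1/2}\mathbb I_{R_l}$. The isometry $g_l\mapsto g_l\sqrt{L_l}$ identifies its nonzero part with that of $\Gamma-I$. As $c(\omega^\epsilon)\uparrow c_T$, principle (P) shows that $c_T<\infty$ and that $\Gamma-I$ satisfies $\cW(c_T)$. Since $c_T>0$, this is the assertion.\\[1mm]
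{\it Proof of (\ref{t1}):} Let $\Lambda\ge2$ be a power of $2$, and take $\chi(r)=\theta(r/\Lambda)-\theta(\Lambda r)$. Then
\[
\sqrt nB=\sqrt n\,\Omega A^{(n/\Lambda)}\Omega+\Omega M\Omega+\sqrt n\,\Omega(A-A^{(\Lambda n)})\Omega .
\]
The first term has rank at most $C(1+n/\Lambda)$. Fix $0<\delta<1$. By (\ref{tail}), the last term has at most $\Xi n/(\Lambda\delta^4)$ singular values above $\delta$. Here $C$ and $\Xi$ do not depend on $\Lambda$.

Let $\overline c_\pm$ and $\underline c_\pm$ be the upper and lower limits of $s^2\cN_\pm(s,B)$ as $s\to0$. By monotonicity, they can be computed along $s=s_0/\sqrt n$, $n\in\mathbb S$, for any $s_0>0$. Inequality (\ref{weyl}) and Lemma \ref{l4} give
\[
\frac{\overline c_\pm}{(1+2\delta)^2}-\frac\Xi{\Lambda\delta^4}\le\nu\big((1,\infty)\big)\le\frac{\underline c_\pm}{(1-\delta)^2}+\frac\Xi{\Lambda\delta^4}.
\]
Since $\nu$ is symmetric, the signs on the two sides may be chosen independently. Let $\Lambda\to\infty$, and then $\delta\to0$. The four limits coincide and are finite.\\[1mm]
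{\it Proof of (\ref{t2}):} By (\ref{t1}), $ks_k(B)^2\to2c$. Put
\[
B'=\Omega(A-A^{(n)})\Omega,\qquad B''=\Omega(A^{(\Lambda n)}-A^{(n)})\Omega .
\]
Choose $m=\lceil Cn\rceil$, with $C$ independent of $\Lambda$, such that $B-B'$ has rank at most $m$ and $B''$ has rank at most $\Lambda m$. The Ky Fan norm $[H]_k=(\sum_{i\le k}s_i(H)^2)^{1/2}$ is at most $k^{1/4}\|H\|_4$. So (\ref{tail}) bounds $[B']_{2m}$ and $[B'-B'']_{\Lambda m}$ uniformly in $n$ and $\Lambda$. For $k>2m$ we have $s_{k+m}(B)\le s_k(B')\le s_{k-m}(B)$. Consequently,
\[
\lim_n\|B''\|_2=\lim_n[B'']_{\Lambda m}=\sqrt{2c\log\Lambda}+\mathcal O(1)\qquad(\Lambda\to\infty).
\]
On the other hand, (\ref{second}) with $\chi(r)=\theta(r/\Lambda)-\theta(r)$ shows that the same limit is $\sqrt{2c(\omega)\log\Lambda}+\mathcal O(1)$. Hence $c=c(\omega)$.\\[1mm]
{\it Proof of (\ref{t3}):} Let $Z_l(\epsilon)=\{t:L_l(X_{t,l})\le\epsilon\}$. We first show that, almost surely, for all small dyadic $\epsilon$,
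\begin{equation}\label{cover}
Z_l(\epsilon)\mbox{ meets at most }\epsilon^{-1/4}\mbox{ dyadic intervals of length }\epsilon^2 .
\end{equation}
Put $\delta=\epsilon^{9/10}$. Consider a linear Brownian motion started at $0$ and run for a time $s\le1$. Let $\pi_\delta(s)$ be the probability that its occupation density is at most $\delta$ somewhere in $[-\delta,\delta]$. Cut its path into cycles $0\to2\delta\to-2\delta\to0$. For each cycle, take the minimum over $[-\delta,\delta]$ of the density gained, divided by $\delta$. These variables are i.i.d.\ and positive, and their law does not depend on $\delta$. The duration of $m$ cycles has the law of the hitting time of $8m\delta$. Therefore, for a suitable $m$ of order $\log(1/\delta)$,
\[
\pi_\delta(s)\le Ce^{-m/C}+\frac{Cm\delta}{\sqrt s}\le\frac{C\delta\log(1/\delta)}{\sqrt s}.
\]
For small $\epsilon$, the path oscillates by at most $\delta$ on every interval $[s,t]$ of length $\epsilon^2$. If such an interval meets $Z_l(\epsilon)$, the event just considered occurs both for the path run backwards from $s$ and for the path run forwards from $t$. These two motions are independent. The expected number of dyadic intervals for which both events occur is at most
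\[
2+C\delta^2\log^2(1/\delta)\sum_{[s,t]\subset(0,1)}\frac1{\sqrt{s(1-t)}}\le C\epsilon^{-1/5}\log^2(1/\epsilon).
\]
Markov's inequality and the Borel--Cantelli lemma give (\ref{cover}).

By (B.1), the compact sets $Z_l(\epsilon)$ decrease to the set of times at which the $l$th coordinate is extremal. By (B.2), the sets $Z_1(\epsilon_0),\dots,Z_d(\epsilon_0)$ are therefore disjoint for some random $\epsilon_0>0$. For $\epsilon\le\epsilon_0$, the multiplier $\Theta=\Omega_{\epsilon/2}-\Omega_\epsilon$ has norm at most $\epsilon^{-1/2}$, and its $l$th component vanishes where $L_l>\epsilon$. At times in $Z_l(\epsilon)$, the weights of all other coordinates coincide with those of $\Omega_{\epsilon_0}$. Hence
\[
\Omega_{\epsilon/2}A\Omega_{\epsilon/2}-\Omega_\epsilon A\Omega_\epsilon=\sum_J\big(\Theta A_J\Omega_{\epsilon_0}+\Omega_{\epsilon_0}A_J\Theta\big),
\]
where $J$ runs over the dyadic intervals of length $\epsilon^2$ that meet $\bigcup_lZ_l(\epsilon)$. By (\ref{interval}) and (\ref{cover}), the norm $\|\cdot\|_*$ of this sum is at most $\Xi\epsilon^{1/4}\log(1/\epsilon)$, which is summable. $\Box$

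\vskip2mm
Theorem \ref{main} leaves room for finitely many exact additive relations along the path. The next theorem excludes them. Call $g_l\in H_l$ {\it centred} if $\int_0^Tg_l(X_{t,l})dt=0$.

\begin{theorem}\label{ident}
Under (X.1) and (X.2), there is almost surely a constant $\gamma>0$, depending on the path, such that for all centred $g_l\in H_l$,
\[
\int_0^T\Big(\sum_{l=1}^dg_l(X_{t,l})\Big)^2dt\ge\gamma\sum_{l=1}^d\int_0^Tg_l(X_{t,l})^2dt .
\]
\end{theorem}
{\bf Proof:} Since $\Gamma-I$ is compact, it suffices to prove that every $g\in\ker\Gamma$ has constant components. The main step is to show that, almost surely,
\begin{equation}\label{smooth}
g_l\in C^\infty(R_l)\quad\mbox{for all }g\in\ker\Gamma\mbox{ and all }l .
\end{equation}
Admit this, and set $F({\bf x})=\sum_lg_l(x_l)$. By (B.2), $\X_t$ lies in $\prod_lR_l$ except at $2d$ times, and $F(\X_t)=0$ away from these times. On any compact interval avoiding them, the dyadic quadratic variation of $F(\X)$ is $\int\nabla F(\X_t)^\top a\nabla F(\X_t)dt$. This identity follows pathwise from the quadratic variation of $\X$ and Taylor's formula, so it holds for all smooth $F$ at once. Thus $\nabla F(\X_t)=0$, and each $g_l$ is constant on $R_l$.\\[1mm]
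{\it Proof of (\ref{smooth}):} Fix $l$. For a closed rational interval $J$, consider the kernel of the Gram operator of the path on $J$, and let $\mathcal V(J)$ be the space of its $l$th components. By Theorem \ref{main} and (B.1), this is a finite dimensional subspace of $L^2_{\rm loc}(R_{J,l})$. It is obtained from a spectral projection, so it has a basis depending measurably on the path. It contains the restriction of $g_l$ for every $g\in\ker\Gamma$.

Take disjoint closed rational intervals $J_1<\dots<J_{i+1}$ and a rational open interval $U$. On the event that $\overline U\subset R_{J_k,l}$ for all $k\le i+1$, put
\[
\mathcal E_m=\bigcap_{k\le m}\mathcal V(J_k)|_U,\qquad m\le i+1 .
\]
We claim that, almost surely on this event,
\begin{equation}\label{chain}
\mathcal E_{i+1}=\mathcal E_i\quad\Longrightarrow\quad\mathcal E_i\subset C^\infty(U).
\end{equation}
Condition on the path up to the end of $J_i$ and on its increments within $J_{i+1}$. Then $\mathcal E_i$ is fixed. The space $\mathcal V(J_{i+1})$ is the translate of a fixed finite dimensional space $\mathcal V$ by a nondegenerate Gaussian variable $\xi$.

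Suppose that some $f\in\mathcal E_i$ belongs to $\mathcal V(J_{i+1})|_U$ for uncountably many values of $\xi$. Among these values we can find distinct $\xi_k\to\xi_0$. Let $U'$ be an open interval with closure in $U-\xi_0$. For large $k$, the functions $f(\cdot+\xi_k)$ lie in $\mathcal V|_{U'}$. So do their divided differences of any order $r$ with respect to $\xi$, and these converge in distributions to $f^{(r)}(\cdot+\xi_0)/r!$. A finite dimensional space of distributions is closed. All derivatives of $f$ are therefore locally square integrable, and $f\in C^\infty(U)$. Hence, if $\mathcal E_i$ contains a function that is not smooth, the equality $\mathcal E_{i+1}=\mathcal E_i$ confines $\xi$ to a countable set. This proves (\ref{chain}), simultaneously for the countably many choices of intervals.

Now let $x\in R_l$. The function $t\mapsto L_{[0,t],l}(x)$ is continuous and not constant. So there are disjoint closed rational intervals $J_1<J_2<\dots$ with $L_{J_k,l}(x)>0$, that is, with $x\in R_{J_k,l}$. Take $m=\dim\mathcal V(J_1)+2$, and choose $U\ni x$ with closure in $\bigcap_{k\le m}R_{J_k,l}$. The chain $\mathcal E_1\supset\dots\supset\mathcal E_m$ cannot decrease strictly at every step, and each of its terms contains $g_l|_U$. By (\ref{chain}), $g_l$ is smooth near $x$. $\Box$

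\vskip2mm
For $d=2$, Theorems \ref{main} and \ref{ident} give $\rho_1<1$ and $k\rho_k^2\to c_T$, which contains (\ref{intro}). In particular $\sum_{i\le k}\rho_i^2\sim c_T\log k$. We end with the consequence for model (\ref{model}).

\begin{corollary}
Under (X.1) and (X.2), the following holds almost surely for every response path $\psi(Y)\in L^2[0,T]$. The criterion
\[
\int_0^T\Big(\psi(Y_t)-g_0-\sum_lg_l(X_{t,l})\Big)^2dt
\]
has a unique minimizer $(\hat\mu,\hat m_1,\dots,\hat m_d)$ over $g_0\in\mathbb R$ and centred $g_l\in H_l$. Backfitting without any smoothing converges to it geometrically. If (\ref{model}) holds with centred $m_l\in H_l$, then
\[
\sum_l\|\hat m_l-m_l\|_{H_l}^2\le\gamma^{-1}\int_0^T\varepsilon_t^2dt .
\]
In particular, a noiseless record of any positive length determines each component almost everywhere on the range of its covariate.
\end{corollary}
{\bf Proof:} By Theorem \ref{ident}, the sums of centred components form a closed subspace of $L^2[0,T]$, and each sum has a unique decomposition. Orthogonal projection gives existence, uniqueness and the error bound.

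Let $P_l$ be the projection onto the centred functions of the $l$th coordinate. A backfitting sweep maps the current error $r_0$, which lies in that closed subspace, to $r_d$, where $r_l=r_{l-1}-\delta_l$ and $\delta_l=P_lr_{l-1}$. We have
\[
\|r_0\|^2-\|r_d\|^2=\sum_l\|\delta_l\|^2,\qquad\|P_lr_0\|\le\sum_{j\le l}\|\delta_j\| .
\]
Theorem \ref{ident} and the Cauchy--Schwarz inequality give $\sum_l\|P_lr_0\|^2\ge\gamma\|r_0\|^2$. Hence $\|r_d\|^2\le(1-\gamma/d^2)\|r_0\|^2$. By Theorem \ref{ident} again, the individual components converge at the same rate. $\Box$

\end{document}
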